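# The Number of Intermediate Queries in Optimal Workload Decompositions under Exact Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank mechanism answers a workload $W$ of linear queries by factoring $W=BL$ and adding noise to the $r$ intermediate queries in $L$. With Gaussian noise, $r=\mathrm{rank}(W)$ is always enough. With Laplace noise, Yuan et al. choose $r=1.2\cdot\mathrm{rank}(W)$ on experimental grounds. We determine how large $r$ has to be. For workloads of rank $s$ over $n$ unit counts, the worst-case number of queries in an optimal decomposition is $\Theta(\min\{n,\,s^2\log s\})$. Allowing only $r$ queries multiplies the optimal error by at most $1/(1-e^{-r/s^2})$. This is tight, up to the constant in the exponent, for all $r$ from $s$ to order $s^2\log s$. In particular, any constant multiple of the rank can lose a factor $\Theta(s)$, even against adding noise directly to the data.

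## 1. Introduction

Differential privacy [Dwork et al. 2006] protects the individuals in a database by randomizing the answers to queries. When a batch of linear queries is known in advance, it often pays to perturb a different set of queries and reconstruct the desired answers from them. This is the matrix mechanism of Li et al. [2010]. The low-rank mechanism (LRM) of Yuan et al. [2015] implements it by writing the workload matrix as $W=BL$, where the $r$ rows of $L$ are the *intermediate queries*. If $L$ has $\mathcal L_1$ sensitivity 1, then Laplace noise gives $\epsilon$-differential privacy with expected squared error $2\|B\|_F^2/\epsilon^2$.

The number $r$ must be fixed before $B$ and $L$ are optimized, and it must be at least the rank $s$ of $W$. Equality is not always a good choice. Consider three unit counts and the rank-2 workload
$$q_1=x_1-x_2,\qquad q_2=x_2-x_3,\qquad q_3=x_3-x_1 .$$
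The naive method *noise on data* (NOD) takes $L=I$ and $B=W$. It uses three intermediate queries and has error $12/\epsilon^2$.

Now suppose that $L$ has two rows and sensitivity 1. Then $B$ is injective, so each row of $L$ sums to zero. The sum and the difference of the two rows have entries in $[-1,1]$, so both are convex combinations of the permutations of $(1,-1,0)$. Hence every $2\times2$ minor of $L$ is at most $1/2$ in absolute value. Two columns of $W$ span a parallelogram of area $\sqrt3$, so the columns of $B$ span area at least $2\sqrt3$. Therefore $\|B\|_F^2\ge4\sqrt3$, and the error exceeds $13.8/\epsilon^2$.

Yuan et al. study the choice of $r$ experimentally. On their workloads the error stops improving at about $r=1.2s$, and they adopt that value. This raises the question of what is true in general. Is a constant multiple of the rank always enough? Is the size of an optimal decomposition bounded by any function of the rank? How much is lost when $r$ is too small?

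We answer these questions up to absolute constants $c,C>0$. Let $\mathrm{OPT}_r(W)$ be the least value of $\|B\|_F^2$ with $r$ intermediate queries, and let $\mathrm{OPT}(W)$ be the infimum over all $r$.

**Size of an optimal decomposition (Theorems 4.1, 4.2 and 5.5).** For a workload of rank $s$ over $n$ unit counts, the infimum is attained. Every optimal decomposition uses at most
$$\min\{5n,\ 2s^2\ln(16s)\}$$
queries. For all $n\ge s$, some workload requires $c\min\{n,\,s^2\ln s\}$ queries.

**Cost of a smaller decomposition (Theorems 4.4 and 5.6).** For $s\le r\le cs^2\ln s$,
$$\frac1{1-e^{-Cr/s^2}}\ \le\ \sup_{\mathrm{rank}(W)=s}\frac{\mathrm{OPT}_r(W)}{\mathrm{OPT}(W)}\ \le\ \frac1{1-e^{-r/s^2}} .$$

Thus the worst-case loss is $\Theta(s^2/r)$ for $r\le s^2$. Beyond $s^2$ the excess error decays exponentially in $r/s^2$, and it becomes exactly zero at $r=\Theta(s^2\log s)$. A factor $\Omega(s)$ is lost at $r=1.2s$ already on large random instances of *WRelated*, one of the benchmark families of Yuan et al. Our lower bounds are asymptotic and their constants are not optimized, so they do not contradict the measurements in that paper.

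Section 2 discusses earlier work, and Section 3 fixes notation and tools. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2. Related Work

Section 2.1 describes how the number of intermediate queries has been treated in the privacy literature. Section 2.2 credits the ideas that our proofs borrow.

### 2.1 The Matrix Mechanism and Its Implementations

Under $(\epsilon,\delta)$-differential privacy, sensitivity is measured in the $\mathcal L_2$ norm, and an orthogonal projection reduces any decomposition to $r=s$ at no cost [Yuan et al. 2015, Section 7.1]. See also Henzinger et al. [2023]. Projections can increase $\mathcal L_1$ norms, so this argument fails under $\epsilon$-differential privacy.

In that setting, Li et al. [2010] express the search for a strategy as a rank-constrained semidefinite program. Practical solvers fix the number of queries heuristically. LRM uses $1.2s$, and the $p$-Identity strategies of McKenna et al. [2021] use $n+p$. Arkhipov and Kalinin [2026] define their factorization costs as infima over all $r$, and use square factors in their numerical search for prefix sums. Their mean-error cost satisfies $n\,c_F(W)^2=\mathrm{OPT}(W)$. Bhowmik and Hasan [2026] determine its order for prefix sums with $r$ unrestricted.

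For a general workload, Carathéodory's theorem applied to each column shows that $O(ns)$ queries suffice. We know of no earlier bound that is linear in $n$ or independent of $n$, and of no earlier proof that $r$ must be superlinear in $s$.

### 2.2 Enclosing Polytopes and Random Matrices

Finding a decomposition amounts to enclosing the columns of $W$ in a symmetric polytope whose vertices have small total squared length. This resembles the vertex index of Bezdek and Litvak [2007], which sums the norms of the vertices, measured in the norm of the enclosed body.

Our hard workloads are variants of the random polytopes of Gluskin [1981]. Tikhomirov [2019] and Friedland [2026] use nets and Gaussian measure estimates to show that such polytopes are far from the cross-polytope in Banach–Mazur distance. Our objective is different. We also need estimates without logarithmic losses, and in Section 5.2 an estimate with relative error $s^{-\Omega(1)}$.

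Section 5.1 combines a weighted form of Maurey's sampling argument [Pisier 1981] with the counting of sign patterns, which Alon et al. [1985] used for sign rank. Section 5.2 applies Šidák's inequality to the polar of a polytope, as in Gluskin [1989]. The recurrence in Section 4.3 is the one familiar from randomized ski rental [Karlin et al. 1994].

## 3. Preliminaries

Section 3.1 defines the optimization problem, Section 3.2 restates it geometrically, and Section 3.3 lists the results we quote. Table I collects the notation. The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $W$, $w_j$ | nonzero $m\times n$ workload matrix and its $j$-th column |
| $s$ | rank of $W$ |
| $B$, $b_i$ | $m\times r$ reconstruction matrix and its $i$-th column |
| $L$ | $r\times n$ matrix of intermediate queries |
| $\Delta(L)$ | sensitivity, the largest $\mathcal L_1$ norm of a column of $L$ |
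| $\Phi(B)$ | scale, the sum of the squared entries of $B$ |
| $P(B)$ | convex hull of $\pm b_1,\dots,\pm b_r$ |

### 3.1 Workload Decompositions

Given $W=BL$ and the vector $D$ of unit counts, LRM outputs $B\big(LD+\mathrm{Lap}(\Delta(L)/\epsilon)^r\big)$. Its expected squared error is $2\Phi(B)\Delta(L)^2/\epsilon^2$. Rescaling the factors lets us assume $\Delta(L)\le1$ and minimize $\Phi(B)$ [Yuan et al. 2015, Section 4.1].

**Definition 3.1.** A *decomposition of size $r$* is a pair $B\in\mathbb R^{m\times r}$, $L\in\mathbb R^{r\times n}$ with $W=BL$ and $\Delta(L)\le1$. Query $i$ is *active* if $b_i\ne0$. For $r\ge s$, $\mathrm{OPT}_r(W)$ is the least scale of a decomposition of size $r$, and $\mathrm{OPT}(W)=\inf_r\mathrm{OPT}_r(W)$. A decomposition is *optimal* if its scale is $\mathrm{OPT}(W)$.

Each $\mathrm{OPT}_r(W)$ is attained by compactness. It is non-increasing in $r$, since inactive queries can be appended. NOD shows that $\mathrm{OPT}(W)\le\Phi(W)$.

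### 3.2 Decompositions as Polytopes

A matrix $B$ is the left factor of a decomposition if and only if every $w_j$ lies in $P(B)$. Write
$$h_B(y)=\max_i|\langle b_i,y\rangle|$$
for the support function of $P(B)$. If $h_{B'}\ge h_B$, then $P(B')\supseteq P(B)$, so $B'$ is a left factor whenever $B$ is.

Projecting the $b_i$ onto the column space of $W$ preserves $W=BL$. It strictly reduces $\Phi(B)$ unless the $b_i$ already lie there. We may therefore assume $m=s$.

**Lemma 3.2.** *For every positive semidefinite $\Sigma\in\mathbb R^{s\times s}$ there is $Q\in\mathbb R^{s\times s}$ with $\Phi(Q)=s\,\mathrm{tr}(\Sigma)$ and $h_Q(y)^2\ge y^T\Sigma y$ for all $y$.*

*Proof.* Write $\Sigma=\sum_k\lambda_ku_ku_k^T$ with orthonormal $u_k$, and give $Q$ the columns $\sqrt{s\lambda_k}\,u_k$. The largest of the numbers $s\lambda_k\langle u_k,y\rangle^2$ is at least their mean, which is $y^T\Sigma y$. ∎

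### 3.3 Tools from Geometry and Probability

Let $g$ be a standard Gaussian vector in $\mathbb R^s$.

**Fact 3.3** [John 1948]. For every origin-symmetric convex body $P\subset\mathbb R^s$ there is a centered ellipsoid $E$ with $s^{-1/2}E\subseteq P\subseteq E$.

**Fact 3.4** [Warren 1968; Goldberg and Jerrum 1995]. Any $N$ real polynomials of degree at most 2 in $d\le N$ variables realize at most $(16eN/d)^d$ sign vectors in $\{-1,0,1\}^N$.

**Fact 3.5** [Šidák 1967]. For finitely many vectors $a_i$ and numbers $t_i>0$,
$$\Pr\big(|\langle g,a_i\rangle|\le t_i\text{ for all }i\big)\ge\prod_i\Pr\big(|\langle g,a_i\rangle|\le t_i\big).$$

**Fact 3.6** [Maurey 1991]. For every closed set $K\subseteq\mathbb R^s$ of positive measure,
$$\mathbb E\exp\big(\mathrm{dist}(g,K)^2/4\big)\le1/\Pr(g\in K).$$

## 4. Upper Bounds for Workload Decomposition

Sections 4.1 and 4.2 bound the size of an optimal decomposition in terms of $n$ and of $s$, respectively. Section 4.3 bounds the loss from using a smaller one.

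### 4.1 A Bound in Terms of the Domain Size

Reweighting the rows of $L$ changes the $\mathcal L_1$ norms of its columns linearly. If there are many rows, many reweightings leave all these norms unchanged. We show that the scale has negative curvature along one of them.

**Theorem 4.1 (Size in terms of $n$).** *For every $r$, every local minimizer of $\Phi(B)$ among decompositions of size $r$ has at most $5n$ active queries. Consequently $\mathrm{OPT}(W)=\mathrm{OPT}_{5n}(W)$, and optimal decompositions exist.*

*Proof.* We leave the inactive queries untouched and drop them from the notation, so that $r$ counts the active ones. This is harmless because the perturbations below preserve the $\mathcal L_1$ norm of each column of the active part of $L$.

Let the columns of $U$ be an orthonormal basis of the column space of $L$, and put $H=UU^T$. Moving $B$ towards $BH$ preserves $W=BL$, and it reduces $\Phi(B)$ unless $B=BH$. Hence $B=BH$.

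Let $x\in\mathbb R^r$ satisfy
$$\sum_ix_i|L_{ij}|=0\qquad(j=1,\dots,n),\tag{1}$$
and put $X=\mathrm{diag}(x)$. For small $|t|$ define
$$L_t=(I+tX)L,\qquad N_t=U^T(I+tX)^2U,\qquad B_t=BUN_t^{-1}U^T(I+tX).$$
By (1), the columns of $L_t$ have the same $\mathcal L_1$ norms as those of $L$. Since $L=UU^TL$, we have $B_tL_t=W$. Also $B_0=B$ and $\Phi(B_t)=\mathrm{tr}(BUN_t^{-1}U^TB^T)$. Expanding the inverse gives
$$\Phi(B_t)=\Phi(B)-2t\,\mathrm{tr}(BXB^T)+t^2\big[4\,\mathrm{tr}(BXHXB^T)-\mathrm{tr}(BX^2B^T)\big]+O(t^3).$$
At a local minimum the linear term vanishes and the bracket is non-negative.

Define
$$z_i=x_i\|b_i\|,\qquad G_{ik}=H_{ik}\frac{\langle b_i,b_k\rangle}{\|b_i\|\|b_k\|}.$$
The bracket equals $4z^TGz-\|z\|^2$. Thus $z^TGz\ge\|z\|^2/4$ on a subspace of dimension at least $r-n$. The matrix $G$ is positive semidefinite, being the entrywise product of two such matrices. Therefore
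$$\frac{r-n}4\le\mathrm{tr}(G)=\mathrm{tr}(H)=\mathrm{rank}(L)\le n,$$
and $r\le5n$. Applying this to a global minimizer of each size shows that $\mathrm{OPT}_r(W)$ is constant for $r\ge5n$. ∎

### 4.2 A Bound in Terms of the Rank

By Lemma 3.2, all columns of $B$ of squared length at most $t$ can be replaced by $s$ columns of total scale $s^2t$. So an optimal $B$ has $O(s^2)$ columns in each dyadic range of lengths. An ill-conditioned workload can involve many such ranges. The next proof shows that each of the $s$ principal directions contributes, in effect, to only $O(\log s)$ of them.

**Theorem 4.2 (Size in terms of $s$).** *For every $\theta\in(0,1/2)$, every optimal decomposition has at most*
$$\frac{s^2}{1-2\theta}\ln\frac{s}{\theta^2}$$
*active queries. In particular, it has at most $2s^2\ln(16s)$, and at most $(1+o(1))s^2\ln s$ as $s\to\infty$.*

*Proof.* Delete the inactive queries, and let $r$ be the number that remain. The polytope $P(B)$ has full dimension in $\mathbb R^s$. Use the axes of the ellipsoid from Fact 3.3 as coordinates, and let $\sigma_1,\dots,\sigma_s$ be its semi-axes. For every column $b$ of $B$ and every vector $y$,
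$$\sum_k\frac{b(k)^2}{\sigma_k^2}\le1,\qquad\sum_k\sigma_k^2\,y(k)^2\le s\,h_B(y)^2.\tag{2}$$

Fix $t>0$. Call a column *short* if $\|b\|^2\le t$, and let $T(t)$ be the total squared length of the short columns. Put
$$d_k=\frac1t+\frac\theta{\sigma_k^2},\qquad f_k(t)=\Big(\frac1{d_k}-\frac{\theta\sigma_k^2}s\Big)_+ .$$
Suppose that $h_B(y)=1$ and that the maximum is attained at a short column $b$. By the inequality of arithmetic and geometric means and (2),
$$2=2|\langle b,y\rangle|\le\sum_kd_k\,b(k)^2+\sum_k\frac{y(k)^2}{d_k}\le(1+\theta)+\theta+\sum_kf_k(t)\,y(k)^2 .$$
Hence $y^T\Sigma y\ge1$, where $\Sigma=\mathrm{diag}(f_k(t))/(1-2\theta)$.

It follows that replacing all short columns by the matrix $Q$ of Lemma 3.2 does not decrease the support function anywhere. Since $B$ is optimal among decompositions of all sizes,
$$T(t)\le\frac s{1-2\theta}\sum_{k=1}^sf_k(t).\tag{3}$$

We integrate (3) over $(0,\infty)$ against $dt/t^2$. On the left, a column $b$ contributes $\|b\|^2\int_{\|b\|^2}^\infty t^{-2}dt=1$, so the total is $r$. On the right, the substitution $v=\theta+\sigma_k^2/t$ gives
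$$\int_0^\infty f_k(t)\,\frac{dt}{t^2}=\int_\theta^{s/\theta}\Big(\frac1v-\frac\theta s\Big)dv\le\ln\frac s{\theta^2},$$
whatever the value of $\sigma_k$. This proves the bound. The two special cases are $\theta=1/4$ and $\theta=1/\ln s$. ∎

Since the bound does not depend on $n$, it has an algorithmic consequence.

**Corollary 4.3.** *Fix $s$. Given a rational workload $W$ of rank $s$ and a rational number $\phi$, one can decide in polynomial time whether $\mathrm{OPT}(W)\le\phi$.*

*Proof.* Factor $W=YA$ over the rationals, where $A$ has $s$ rows and columns $a_j$. By Theorem 4.2, we must decide whether some matrix $Z$ with $s$ rows and $\lfloor2s^2\ln(16s)\rfloor$ columns has $\Phi(YZ)\le\phi$ and $a_j\in P(Z)$ for all $j$.

Such a $Z$ has rank $s$. By considering basic solutions of the linear program that minimizes $\|x\|_1$ subject to $Zx=a_j$, we see that $a_j\in P(Z)$ exactly when some invertible $s\times s$ submatrix $Z'$ satisfies $\|\mathrm{adj}(Z')a_j\|_1\le|\det Z'|$. The question is thus an existential sentence over the reals with boundedly many variables and bounded degree. Such sentences are decidable in polynomial time [Renegar 1992]. ∎

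### 4.3 Decompositions of a Given Size

To shrink a decomposition, we keep its longest columns and cover the others with Lemma 3.2. The only choice is where to cut.

**Theorem 4.4 (Loss with $r$ queries).** *For every workload of rank $s$ and every $r\ge s$,*
$$\mathrm{OPT}_r(W)\le\frac{\mathrm{OPT}(W)}{1-e^{-r/s^2}} .$$

*Proof.* Take any decomposition. Sort the columns of $B$ by non-increasing length, appending zero columns as needed. Put $S_k=\sum_{i\le k}\|b_i\|^2$, $p=r-s$ and $V=\mathrm{OPT}_r(W)$.

For $0\le k\le p$, keep $b_1,\dots,b_k$ and replace the other columns using Lemma 3.2, with either $\Sigma=\|b_{k+1}\|^2I$ or $\Sigma=\sum_{i>k}b_ib_i^T$. In both cases the support function does not decrease and there are at most $r$ columns. Hence
$$V-S_k\le s^2(S_{k+1}-S_k),\qquad V-S_k\le s\,(\Phi(B)-S_k).$$
The first inequality rearranges to $V-S_{k+1}\le(1-s^{-2})(V-S_k)$, so $V-S_p\le(1-s^{-2})^pV$. The second, with $k=p$, then gives
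$$V-\Phi(B)\le(1-s^{-1})(V-S_p)\le e^{-1/s-p/s^2}\,V=e^{-r/s^2}\,V.$$
Taking $B$ optimal completes the proof. ∎

## 5. Lower Bounds for Workload Decomposition

Section 5.1 treats $r$ up to order $s^2$, and Section 5.2 treats $r$ up to order $s^2\log s$. Section 5.3 combines them. In both ranges, the decomposition that beats all small ones is simply NOD.

### 5.1 Workloads with Independent Entries

We show that a small decomposition of small scale yields a short description of the signs of $W$. The first step is to sparsify the columns of $L$. Charging $i$ for the use of the $i$-th longest column of $B$ makes the number of possible supports independent of $r$.

**Lemma 5.1.** *For $k>0$, let $\mathcal S_k$ be the family of sets of positive integers whose sum is at most $k^2$.*

*(i) The family has at most $e^{2k}$ members, each with at most $\sqrt2k$ elements.*

*(ii) If the columns of $B$ are sorted by non-increasing length and $\|x\|_1\le1$, then some $z$ with support in $\mathcal S_k$ satisfies $\|Bx-Bz\|^2\le4\Phi(B)/k^2$.*

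*Proof.* (i) A set of $p$ positive integers has sum at least $p^2/2$. Moreover,
$$|\mathcal S_k|\le e^{k}\prod_{i\ge1}(1+e^{-i/k})\le\exp\Big(k+\sum_{i\ge1}e^{-i/k}\Big)\le e^{2k}.$$

(ii) We may assume $B\neq0$. Put $\pi_i=\min\{1,\,k^2|x_i|/(2i)\}$. Independently for each $i$, let $z_i=x_i/\pi_i$ with probability $\pi_i$, and $z_i=0$ otherwise. The expected sum of the indices in the support of $z$ is at most $k^2/2$. Since $i\|b_i\|^2\le\Phi(B)$,
$$\mathbb E\|Bx-Bz\|^2\le\sum_{i:\,0<\pi_i<1}\frac{x_i^2\|b_i\|^2}{\pi_i}\le\frac{2\Phi(B)}{k^2}.$$
So for some outcome,
$$\frac1{k^2}\sum_{i:\,z_i\ne0}i+\frac{k^2}{4\Phi(B)}\|Bx-Bz\|^2\le1,$$
and this outcome has both properties. ∎

The next theorem also covers the relaxed program of Yuan et al., in which $BL$ only approximates $W$. Put $\tau=1/200$ and $c_1=\tau^2/(4\cdot10^6)$.

**Theorem 5.2 (Random workloads).** *Let $n\ge100r$, and let $W\in\mathbb R^{s\times n}$ have independent standard Gaussian entries, or independent uniform $\pm1$ entries. With probability at least $1-2e^{-sn/600}$, all $B\in\mathbb R^{s\times r}$ and $L\in\mathbb R^{r\times n}$ with*
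$$\Delta(L)\le1\quad\text{and}\quad\|W-BL\|_F\le\tau\sqrt{sn}/20$$
*satisfy $\Phi(B)>c_1s^3$.*

*Proof.* Put $N=sn$ and $\alpha=1/50$. Each entry of $W$ is smaller than $\tau$ in absolute value with probability at most $1/200$. By the Chernoff bound, there are at most $N/100$ such entries, except with probability $e^{-N/600}$.

Assume this holds, and that some pair $(B,L)$ as in the statement has $\Phi(B)\le c_1s^3$. Sort the queries and apply Lemma 5.1 with $k=\alpha s$ to each column of $L$. We obtain a matrix $Z$ whose columns have supports in $\mathcal S_{\alpha s}$, with
$$\|BL-BZ\|_F^2\le10^4c_1N=\tau^2N/400.$$
Hence $\|W-BZ\|_F^2\le\tau^2N/100$, so $W$ and $BZ$ differ by $\tau$ or more in at most $N/100$ entries. Their signs therefore differ in at most $\alpha N$ entries.

We count the matrices in $\{\pm1\}^{s\times n}$ that are this close to the sign matrix of some such product $BZ$.

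- There are at most $e^{2\alpha N}$ choices for the support of $Z$.
- Given the support, the $N$ entries of $BZ$ are polynomials of degree at most 2 in $d\le rs+\sqrt2\alpha N\le2\alpha N$ variables. The bound in Fact 3.4 increases with $d$, so there are at most $(8e/\alpha)^{2\alpha N}$ sign vectors.
- Each sign vector is within Hamming distance $\alpha N$ of at most $(e/\alpha)^{\alpha N}$ vectors in $\{\pm1\}^N$.

The product of these three numbers is less than $e^{0.42N}$. The sign matrix of $W$ is uniform on $2^N$ possibilities, so it is one of those counted with probability at most $e^{-N/4}$. ∎

**Application to WRelated.** This benchmark has the form $W=YA$, where $Y\in\mathbb R^{m\times s}$ and $A\in\mathbb R^{s\times n}$ are Gaussian. Take $m=2s$, $r=\lceil1.2s\rceil$ and $n=100r$. With probability $1-o(1)$, all singular values of $Y$ are $\Theta(\sqrt s)$ [Davidson and Szarek 2001]. A decomposition $W=BL$ gives $A=(Y^\dagger B)L$, so Theorem 5.2 implies $\mathrm{OPT}_r(W)=\Omega(s^4)$. On the other hand, $\Phi(W)=O(s^3)$ with probability $1-o(1)$. The best decomposition of size $r$ is thus worse than NOD by a factor $\Omega(s)$. By Theorem 4.4, no workload loses more than $O(s)$.

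### 5.2 Multiscale Workloads

The proof of Theorem 4.2 suggests what an extremal workload should look like. It should have order $s^2$ columns in each of order $\log s$ dyadic ranges of lengths. The shortest columns then carry a polynomially small share of the error, so a constant-factor estimate such as Theorem 5.2 cannot detect them. We need a lower bound that is accurate to within that share.

For a standard normal variable $\xi$, define
$$\psi(t)=-\ln\Pr(\xi^2\le t),\qquad\Psi=\int_0^\infty\psi(t)\,dt .$$
The function $\psi$ is decreasing, has a logarithmic singularity at 0 and decays exponentially, so $\Psi<\infty$. Also $\Psi\ge\mathbb E\xi^2=1$. Put
$$c_0=\frac1{1.6\cdot10^6\,\Psi},\qquad M=c_0s^2,\qquad q=1-\frac1M,\qquad\beta_j=q^{(j-1)/2}.$$

Throughout this subsection, $s$ is larger than a suitable absolute constant and
$$s\le n\le\tfrac1{20}M\ln s.$$
Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^s$. The *multiscale workload* has columns
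$$w_j=\beta_j\,g_j/\|g_j\| .$$
It has rank $s$ almost surely. Write $F=\Phi(W)=\sum_{j\le n}\beta_j^2$. Since $q\ge e^{-2/M}$,
$$\beta_n^2\ge s^{-1/10},\qquad s^{9/10}\le F\le\min\{n,M\}.\tag{4}$$

We will test a decomposition against unit vectors $v_j$ with three properties. Each is close to the direction of $w_j$, they are nearly orthogonal to each other, and they have small inner products with the long columns of $B$. Since $B$ depends on $W$, we prepare test vectors for every possible rounded set of long columns.

Fix a $(1/s)$-net $\mathcal N$ of the shell $\{b:1\le\|b\|\le s\}$, contained in the shell, with $|\mathcal N|\le(1+2s^2)^s$. Let $\mathcal A$ be the family of subsets of $\mathcal N$ with at most $2Fs^{-1/4}$ elements. Then
$$\ln|\mathcal A|\le2Fs^{3/4}\ln(3s^2).\tag{5}$$
For each $A\in\mathcal A$, define recursively for $j=1,\dots,n$
$$K_j=\Big\{y:\ |\langle y,a\rangle|\le\frac{\beta_j\sqrt s}{20}\ \text{ for all }a\in A,\quad|\langle y,v_k\rangle|\le3\sqrt{\ln s}\ \text{ for all }k<j\Big\}.$$
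Let $y_j$ be the point of $K_j$ nearest to $g_j$, and put
$$v_j=y_j/\|y_j\|,\qquad d_j=\|g_j-y_j\|.$$
Almost surely $y_j\ne0$, because $0$ is an interior point of $K_j$.

The last two of the desired properties are built into the definition of $K_j$. The first is the subject of the next lemma.

**Lemma 5.3.** *With probability $1-o(1)$, we have $\|g_j\|^2\ge s/2$ for all $j$, and simultaneously for all $A\in\mathcal A$,*
$$\frac1s\sum_j\beta_j^2d_j^2\le\frac1{1000}\sum_{a\in A}\|a\|^2+O\big(Fs^{-1/4}\ln s\big),$$
*where the implied constant is absolute.*

*Proof.* The first claim fails with probability at most $ne^{-s/16}$, by the lower tail bound for the chi-square distribution.

For the second claim, fix $A$. The set $K_j$ is determined by $g_1,\dots,g_{j-1}$. Since $n\,\psi(9\ln s)\le1$, Fact 3.5 shows that its Gaussian measure is at least $e^{-\ell_j}$, where
$$\ell_j=1+\sum_{a\in A}\psi\Big(\frac{s\beta_j^2}{400\|a\|^2}\Big).$$
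The number $\ell_j$ is deterministic. As $\beta_j\le1$, Fact 3.6 and Jensen's inequality give
$$\mathbb E\big[\exp(\beta_j^2d_j^2/4)\,\big|\,g_1,\dots,g_{j-1}\big]\le\exp(\beta_j^2\ell_j).$$
Hence $\mathbb E\exp\big(\sum_j\beta_j^2(d_j^2/4-\ell_j)\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-s}$ every $A\in\mathcal A$ satisfies
$$\sum_j\beta_j^2d_j^2\le4\sum_j\beta_j^2\ell_j+4\ln|\mathcal A|+4s.\tag{6}$$

We have $\beta_j^2=M(\beta_j^2-\beta_{j+1}^2)$, and $\psi$ is decreasing. So for every $\lambda>0$,
$$\sum_j\beta_j^2\,\psi(\lambda\beta_j^2)\le M\int_0^\infty\psi(\lambda t)\,dt=\frac{M\Psi}\lambda .$$
Therefore
$$\sum_j\beta_j^2\ell_j\le F+400\,\Psi c_0\,s\sum_{a\in A}\|a\|^2 .$$
Substitute this into (6) and divide by $s$. The coefficient of $\sum_a\|a\|^2$ becomes $1600\,\Psi c_0=1/1000$. The other terms are $O(Fs^{-1/4}\ln s)$ by (4) and (5). ∎

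The following theorem says that NOD is nearly optimal for this workload, and that every unit count without a query of its own incurs a surcharge.

**Theorem 5.4 (Multiscale workloads).** *With probability $1-o(1)$, for every $r\ge s$,*
$$\mathrm{OPT}_r(W)\ge(1-s^{-1/8})F+\frac1{16}\sum_{r<j\le n}\beta_j^2 .$$

*Proof.* Assume the conclusions of Lemma 5.3, and let $(B,L)$ be a decomposition of size $r$. We may assume $\Phi(B)\le2F$, since otherwise the bound holds.

*Step 1: choosing the test vectors.* Call a column $b$ *long* if $\|b\|^2>s^{1/4}$, and *short* otherwise. Split $\Phi(B)=T_{\rm long}+T_{\rm short}$ accordingly. There are at most $2Fs^{-1/4}$ long columns, each of length at most $\sqrt{2F}\le s$. Rounding them to $\mathcal N$ gives a set $A\in\mathcal A$ with $\sum_{a\in A}\|a\|^2\le4T_{\rm long}$. We use the test vectors of this set. Lemma 5.3 gives
$$\frac{250}s\sum_j\beta_j^2d_j^2\le T_{\rm long}+O\big(Fs^{-1/4}\ln s\big).\tag{7}$$

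Call $j$ *good* if $d_j^2\le s/200$. For good $j$ we have $d_j\le\|g_j\|/10$, so $\|y_j\|\ge\sqrt s/2$. The angle between $y_j$ and $g_j$ is acute, and its sine is at most $d_j/\|g_j\|$. Thus $\rho_j=\langle v_j,w_j\rangle$ is positive, and
$$\rho_j^2\ge\beta_j^2\Big(1-\frac{2d_j^2}s\Big)\ge0.99\,\beta_j^2,\qquad\|w_j-\rho_jv_j\|\le\frac{\beta_j}{10}.\tag{8}$$
Put $\mu=6\sqrt{(\ln s)/s}$. Since $y_j\in K_j$, every good $j$ also satisfies
$$|\langle v_j,v_k\rangle|\le\mu\quad(k<j),\qquad|\langle v_j,b\rangle|\le\frac{\beta_j}{10}+\frac1s<\frac{\rho_j}4\quad(b\text{ long}).\tag{9}$$

Say that a good $j$ *hits* column $i$ if $|\langle v_j,b_i\rangle|\ge\rho_j/4$. By (9), only short columns are hit. Define the *charge*
$$X_j=\sum_{i:\ j\text{ hits }i}\langle v_j,b_i\rangle^2$$
for good $j$, and put $X_j=0$ for the other $j$.

*Step 2: the short columns pay for the charges.* Fix a short column $b$, and let $J$ be the set of good indices that hit it. By (9), the Gram matrix of $(v_j)_{j\in J}$ has spectral norm at most $1+\mu|J|$. Together with (8), this gives
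$$\frac{|J|\beta_n^2}{17}\le\sum_{j\in J}\langle v_j,b\rangle^2\le(1+\mu|J|)\,\|b\|^2\le(1+\mu|J|)\,s^{1/4}.$$
By (4), $\mu s^{1/4}\le\beta_n^2/34$. Hence $|J|\le34s^{1/4}/\beta_n^2$, and so $\mu|J|=O(s^{-3/20}\sqrt{\ln s})$. Summing the middle inequality over the short columns, and using $T_{\rm short}\le 2F$, we get
$$\sum_jX_j\le T_{\rm short}+O\big(Fs^{-3/20}\sqrt{\ln s}\big).\tag{10}$$

*Step 3: at most $r$ good indices have a small charge.* For good $j$,
$$\rho_j=\sum_iL_{ij}\langle v_j,b_i\rangle,\qquad\sum_i|L_{ij}|\le1.\tag{11}$$
So some column has $|\langle v_j,b_i\rangle|\ge\rho_j$, and $X_j\ge\rho_j^2$. Call a good $j$ *cheap* if $X_j<\frac{17}{16}\rho_j^2$.

A cheap $j$ hits exactly one column $i$, because a second hit would add at least $\rho_j^2/16$ to its charge. For this column, $\rho_j\le|\langle v_j,b_i\rangle|\le\frac{33}{32}\rho_j$. Then (11) gives
$$1\le\tfrac{33}{32}|L_{ij}|+\tfrac14\big(1-|L_{ij}|\big),$$
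that is, $|L_{ij}|\ge24/25$.

Suppose that two cheap indices $k<j$ hit the same column. Expanding $w_j=\sum_iL_{ij}b_i$ and testing against $v_k$ yields
$$|\langle v_k,w_j\rangle|\ge\tfrac{24}{25}\rho_k-\tfrac1{25}\cdot\tfrac14\rho_k>0.9\,\beta_k .$$
But (8) and (9) give $|\langle v_k,w_j\rangle|\le(\mu+0.1)\beta_j\le(\mu+0.1)\beta_k$, a contradiction. Distinct cheap indices therefore hit distinct columns, so there are at most $r$ of them.

*Step 4: summation.* Let $\kappa_j=1$ if $j$ is cheap, and $\kappa_j=17/16$ otherwise. Every $j$ satisfies
$$X_j\ge\kappa_j\,\beta_j^2\Big(1-\frac{200\,d_j^2}s\Big).$$
For good $j$ this follows from (8) and Step 3, and for the other $j$ the right side is negative. At most $r$ indices are cheap and the $\beta_j$ decrease, so
$$\sum_jX_j\ge F+\frac1{16}\sum_{r<j\le n}\beta_j^2-\frac{250}s\sum_j\beta_j^2d_j^2 .$$
Combining this with (7) and (10) gives
$$T_{\rm short}+T_{\rm long}\ge F+\frac1{16}\sum_{r<j\le n}\beta_j^2-O\big(Fs^{-3/20}\sqrt{\ln s}\big).$$
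The error term is at most $Fs^{-1/8}$ for large $s$. ∎

### 5.3 Tightness of the Upper Bounds

We now match the bounds of Section 4. Appending zero columns to $W$ changes neither its rank, nor $\Phi(W)$, nor any $\mathrm{OPT}_r(W)$, and we do so when convenient.

**Theorem 5.5 (Size of an optimal decomposition).** *There is an absolute constant $c>0$ such that, for all $n\ge s\ge1$, some $W\in\mathbb R^{s\times n}$ of rank $s$ has at least $c\min\{n,\,s^2\ln s\}$ active queries in every optimal decomposition. If $n\le cs^2\ln s$, the bound improves to $(1-o(1))n$ as $s\to\infty$.*

*Proof.* For bounded $s$, the trivial bound $r\ge s$ suffices when $c$ is small. For large $s$, take a multiscale workload with $n'=\min\{n,\lfloor M\ln s/20\rfloor\}$ columns that satisfies Theorem 5.4. Suppose an optimal decomposition has $r\le n'$ active queries. Then $\mathrm{OPT}_r(W)=\mathrm{OPT}(W)\le F$. By Theorem 5.4 and (4),
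$$\frac{(n'-r)\,s^{-1/10}}{16}\le s^{-1/8}F\le s^{-1/8}n'.$$
Hence $r\ge(1-16s^{-1/40})\,n'$, which proves both claims. ∎

**Theorem 5.6 (Loss with $r$ queries).** *There are absolute constants $c,C>0$ such that, whenever $s\le r\le cs^2\ln s$, some $W\in\mathbb R^{s\times100r}$ of rank $s$ satisfies*
$$\mathrm{OPT}_r(W)\ \ge\ \frac{\Phi(W)}{1-e^{-Cr/s^2}}\ \ge\ \frac{\mathrm{OPT}(W)}{1-e^{-Cr/s^2}} .$$

*Proof.* Choose $c\le c_0/40$ so small that the range of $r$ is empty unless $s$ is large. Put
$$x=r/s^2,\qquad c_2=c_1/400,\qquad C=2/c_0+5/c_2 .$$
We need a workload with $\mathrm{OPT}_r(W)/\Phi(W)\ge1+1/(e^{Cx}-1)$.

*Case $x\le c_2$.* Take a Gaussian $s\times100r$ matrix. It has rank $s$ almost surely, and $\Phi(W)\le200sr$ with probability at least $1/2$. So with positive probability the conclusion of Theorem 5.2 holds as well. Then
$$\frac{\mathrm{OPT}_r(W)}{\Phi(W)}\ge\frac{2c_2}x\ge1+\frac{c_2}x\ge1+\frac1{Cx}\ge1+\frac1{e^{Cx}-1}.$$

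*Case $x>c_2$.* Take a multiscale workload with $n=2r$ that satisfies Theorem 5.4. Its last $r$ columns carry a fraction $q^r/(1+q^r)\ge q^r/2$ of $F$. Also $q^r\ge e^{-2x/c_0}\ge s^{-1/20}$. Hence, for large $s$,
$$\frac{\mathrm{OPT}_r(W)}{\Phi(W)}\ge1+\frac{q^r}{32}-s^{-1/8}\ge1+\frac{e^{-2x/c_0}}{64}.$$
Finally, $e^{Cx}-1\ge e^5e^{2x/c_0}-1\ge64\,e^{2x/c_0}$. ∎

Theorems 4.2, 4.4 and 5.6 together determine the number of queries needed for any target accuracy. For $s\ge2$ and $0<\eta\le1/2$, the least $r$ that guarantees error within a factor $1+\eta$ of the best decomposition, for all workloads of rank $s$, is
$$\Theta\big(s^2\log\min\{s,\,1/\eta\}\big).$$

## 6. Conclusions and Future Work

Under $\epsilon$-differential privacy, the rank of a workload does bound the number of intermediate queries it needs, but not linearly. In the worst case, $\Theta(s^2)$ queries are needed for a constant-factor approximation and $\Theta(s^2\log s)$ for the exact optimum, whereas $s$ suffice with Gaussian noise. Independently of the rank, a solver never needs more than $5n$ queries.

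Three questions remain. The first is to find the sharp constants: the best coefficient of $n$ lies between 1 and 5, and that of $s^2\ln s$ is asymptotically at most 1. The second is to find explicit workloads that need a superlinear number of queries in the rank, since our constructions are random. The third is whether the same bounds hold when the objective is the largest variance of a query rather than the total.
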